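\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
\textbf{Uniqueness and Selection for Dynamic Copulas\\ with Pairwise Correlations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Abstract}
We study $n$ scalar diffusions whose Brownian motions have correlations
$\rho_{ij}(t,x_i,x_j)$. This is the system behind the dynamic copula equation
of Galichon and Crane. We assume that the scalar equations have continuous
coefficients of linear growth, nonnegative volatilities and pathwise unique
solutions, and that the correlation matrix is continuous and positive
semidefinite. No ellipticity is assumed. We prove that the system is unique in
law if and only if each of its two-dimensional subsystems is. Even when
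uniqueness fails, vanishing independent noise selects one Feller solution, and
no other solution has the same bivariate path laws. Uniqueness holds in every
dimension if $|\rho_{ij}|<1$, whatever the rank of the matrix. It also holds
for Yamada--Watanabe margins and Lipschitz correlations, and no smaller
H\"older exponent suffices. For correlations bounded away from $\pm1$ we obtain
a comparison inequality for copulas whose constant depends on neither the
margins nor the time horizon.

\section{Introduction and motivation}
By Sklar's Theorem, a list of margins and a copula specify exactly one joint
distribution. The dynamic copulas of Galichon~\cite{Gal} and Crane~\cite{Cra}
aim at the same division of labour for diffusions. Each component has its own
stochastic differential equation, and dependence enters through one correlation
function for each pair. Do these data specify one process, and hence one copula
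at each time? The classical theory does not settle this, because the generator
degenerates wherever a volatility vanishes or the correlation matrix loses
rank.

We assume that all coefficients are continuous, and that the scalar equations
have linear growth, nonnegative volatilities and pathwise unique solutions.
Under these assumptions we
\begin{description}
\item[(a)] prove that uniqueness in law for $n$ components is equivalent to
uniqueness in law for each pair,
\item[(b)] prove that a vanishing amount of independent noise always selects a
single process, which is determined among all solutions by its pairs, and
\item[(c)] give explicit uniqueness criteria and comparison inequalities that
are valid for every $n$.
\end{description}

Degeneracy arises naturally in both applications proposed in~\cite{Cra}.
\begin{itemize}
\item \textit{Credit portfolios}. A portfolio driven by fewer factors than
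names has a singular correlation matrix at every point. A square root default
intensity has a volatility which vanishes at zero.
\item \textit{Gene frequencies}. The Wright--Fisher volatility
$\sqrt{x(1-x)}$ vanishes, and fails to be Lipschitz, at loss and at fixation.
\end{itemize}
Theorem 1(a) gives uniqueness when these degeneracies occur together, provided
no two components are perfectly correlated. The rest of Theorem 1 allows
perfect correlation.

\subsection{Notation and Definitions}
Let $n\ge2$. We write $\nabla_t$, $\nabla_i$ and $\nabla_{ij}$ for partial
derivatives in $t$, in $x_i$, and in $x_i$ and $x_j$, and we put
$|x|=\max_i|x_i|$. The \textit{margins} are the scalar equations
\begin{equation}\label{E:margin}
dX_i(t)=\mu_i(t,X_i(t))\,dt+\sigma_i(t,X_i(t))\,dB_i(t),\qquad i=1,\dots,n .
\end{equation}

\head{Definition 1.} \textit{Coupling}. A coupling started at $(s,x)$ consists
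of Brownian motions $B_1,\dots,B_n$ with respect to one filtration, together
with adapted solutions of \eqref{E:margin} for $t\ge s$ such that $X(s)=x$. We
write $d\langle B_i,B_j\rangle=r_{ij}(t)\,dt$, so that $|r_{ij}|\le1$, and we
put $X(t)=x$ for $t<s$.

\head{Definition 2.} \textit{Solution}. A coupling is a solution of the model
$(\mu,\sigma,\rho)$ if
\[
r_{ij}(t)=\rho_{ij}(t,X_i(t),X_j(t)),\qquad i\ne j .
\]
\textit{Uniqueness} holds from $(s,x)$ if all solutions started there give $X$
the same law on path space.\medskip

Put $\rho_{ii}=1$ and $a_{ij}=\rho_{ij}\sigma_i\sigma_j$. The laws of solutions
are exactly the solutions of the martingale problem for
\[
L=\sum_i\mu_i\nabla_i+\frac12\sum_{i,j}a_{ij}\nabla_{ij},
\]
see~\cite{SV}. Any subvector of a solution solves the model obtained by
deleting the other indices. We call the two-dimensional submodels the
\textit{pairs}.

For a coupling, $H(t,\cdot)$, $H_{ij}(t,\cdot)$ and $F_i(t,\cdot)$ denote the
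distribution functions of $X(t)$, $(X_i(t),X_j(t))$ and $X_i(t)$. Its dynamic
copula is defined on the ranges of the $F_i$ by
$H(t,y)=C(t,F_1(t,y_1),\dots,F_n(t,y_n))$.

\subsection{Model of Galichon and Crane}
Suppose that the margins have smooth positive densities $f_i$ and that $C$ is
smooth. Integrating the Kolmogorov forward equation over an orthant then gives
\begin{equation}\label{E:copula}
\nabla_tC=\frac12\sum_{i,j}\rho_{ij}\,\sigma_i\sigma_j\,f_if_j\,
\nabla_{u_i,u_j}C ,
\end{equation}
with coefficients evaluated at $x_i=F_i^{-1}(t,u_i)$. This equation is due to
Galichon~\cite{Gal} for $n=2$ and to Crane~\cite{Cra} for general $n$. We take
the forward equation for probability measures as its weak form. The conditions
for uniqueness listed in~\cite{Cra} do not involve $\rho$, and Example 1 below
shows that some condition on $\rho$ is needed. Later work, such
as~\cite{JK,Des}, asks which bivariate copulas can couple two Brownian motions.

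\subsection{Methods for degenerate diffusions}
Uniqueness is classical when $a$ is continuous and positive definite. It is
also classical when the drift and a square root of $a$ are Lipschitz; such a
root exists if $a$ has bounded second derivatives~\cite{SV}. Yamada and
Watanabe~\cite{YW} allow a volatility with H\"older exponent $1/2$, but their
argument is one-dimensional. Results for rough degenerate matrices, such
as~\cite{BP,Bru}, prescribe where and in which directions the matrix
degenerates. We prescribe neither, and use instead the fact that $a_{ij}$
depends on only two space variables.

Reddy and Borkar~\cite{RB} prove small noise selection under conditions which
yield a comparison principle and a unique Feller solution. Our models can have
several Feller solutions, and the limit exists nevertheless.

\subsection{Consistent families of Howitt and Warren}
A Brownian flow of diffeomorphisms is determined by its two-point
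motion~\cite{Bax}. For singular interactions, pairs need not determine the
whole process. Howitt and Warren~\cite{HW} constructed different systems of
sticky Brownian motions with the same bivariate laws, all having
$\rho_{ij}=\mathbf 1_{\{x_i=x_j\}}$. Example 2 shows that such an ambiguity can
also occur for continuous correlations. By Theorem 1(c), it cannot occur when
the bivariate laws are those selected by vanishing noise.

\subsection{Duality and comparison methods}
Our proof draws on several earlier ideas. Lemma 2 is the duality of
Kolokoltsov and Lee~\cite[Proposition 2.3]{KL}. Comparing orthant
probabilities through correlations goes back to Slepian~\cite{Sle} and
Berman~\cite{Ber}. Bounding a multivariate discrepancy by a sum over pairs is
familiar from Newman's inequality~\cite{New}. The stability of pathwise unique
equations is due to Kaneko and Nakao~\cite{KN}, and the same class of margins
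appears in~\cite{BKR}, where the synchronous coupling is shown to be optimal.
The second half of Lemma 3 is a mollified energy estimate for a filtering
equation, of the kind used in~\cite{KX}.

The main new steps are the bound \eqref{E:quarter}, whose constant does not
depend on the coefficients, and the use of sign patterns in Lemma 4. The first
controls the times at which a correlation stays away from $\pm1$, and the
second controls the remaining times.

\section{The $n$-dimensional model and its pairs}
From now on, a \textit{model} is a triple $(\mu,\sigma,\rho)$ satisfying three
conditions.
\begin{enumerate}
\item The functions $\mu_i$ and $\sigma_i$ are continuous on
$[0,\infty)\times\Real$, with $\sigma_i\ge0$ and
$|\mu_i(t,y)|+\sigma_i(t,y)\le K(1+|y|)$.
\item Each scalar equation \eqref{E:margin} has pathwise uniqueness from every
starting point.
\item Each $\rho_{ij}$ is a continuous function of $(t,x_i,x_j)$. The matrix
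$\rho(t,x)$ has unit diagonal and is symmetric and positive semidefinite at
every point.
\end{enumerate}
For $0<\varepsilon<1$ put
$\rho^\varepsilon=(1-\varepsilon)\rho+\varepsilon\,\mathrm{Id}$. This makes a
fraction $\varepsilon$ of each noise independent of the others and leaves the
margins unchanged.

\head{Theorem 1.} Assume Conditions 1--3.
\begin{description}
\item[(a)] A solution exists from every $(s,x)$. If $|\rho_{ij}|<1$ everywhere
for all $i\ne j$, then uniqueness holds. In particular,
$(\mu,\sigma,\rho^\varepsilon)$ has a unique law $P^\varepsilon_{s,x}$.
\item[(b)] As $\varepsilon\to0$, $P^\varepsilon_{s,x}$ converges weakly to the
law $P^*_{s,x}$ of a solution of $(\mu,\sigma,\rho)$. These laws form a Markov
family which is Feller, in the sense that it is weakly continuous in $(s,x)$.
Under $P^*$, each subvector has the law selected in the same way for its own
submodel.
\item[(c)] A solution from $(s,x)$ has law $P^*_{s,x}$ if and only if each pair
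of paths $(X_i,X_j)$ has the same law as under $P^*_{s,x}$.
\item[(d)] Uniqueness holds from $(s,x)$ if and only if, for all $i<j$, it
holds for the pair $ij$ from $(s,x_i,x_j)$.
\end{description}

In the next theorem all processes start at the same point $(s,x)$, and stars
refer to $P^*_{s,x}$.

\head{Theorem 2.} Assume Conditions 1--3, and let $T\ge s$ and $y\in\Real^n$.
\begin{description}
\item[(a)] If $\rho_{ij}>-1$ everywhere for all $i\ne j$, then every solution
satisfies
\[
0\le H(T,y)-H^*(T,y)\le
\sum_{i<j}\big(H_{ij}(T,y_i,y_j)-H^*_{ij}(T,y_i,y_j)\big).
\]
\item[(b)] Let $0<k<1$ and suppose $|\rho_{ij}|\le k$ for $i\ne j$. Consider
any coupling, Markov or not, such that $|r_{ij}(t)|\le k$ and
$|r_{ij}(t)-\rho_{ij}(t,X_i(t),X_j(t))|\le\delta_{ij}$ for $i<j$, where the
$\delta_{ij}$ are constants. Then
\[
|H(T,y)-H^*(T,y)|\le\frac1{4(1-k^2)}\sum_{i<j}\delta_{ij}.
\]
\end{description}
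All couplings have the same $F_i$, so both inequalities also hold for the
copulas. Conditions 1--3 remain in force in the following corollaries.

\head{Corollary 1.} Suppose that on each bounded set
\[
|\mu_i(t,y)-\mu_i(t,y')|+|\sigma_i(t,y)-\sigma_i(t,y')|^2\le c\,|y-y'| .
\]
Suppose also that, for $i\ne j$, each point at which $|\rho_{ij}|=1$ has a
neighbourhood on which $\rho_{ij}$ is Lipschitz in one of its two space
variables, uniformly in its other variables. Then uniqueness holds from every
point.

\head{Corollary 2.} Let the margins be standard Brownian motions and let
$\rho_{ij}=\kappa_{ij}(x_i-x_j)$. Uniqueness holds from every point if and only
if, for all $i<j$,
\[
\int_{z-\eta}^{z+\eta}\frac{dy}{1-\kappa_{ij}(y)}=\infty
\quad\text{whenever $\kappa_{ij}(z)=1$ and $\eta>0$.}
\]

\head{Corollary 3.} Suppose uniqueness holds for each pair from
$(0,x_i,x_j)$. Then exactly one weakly continuous family of probability
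measures solves $\nabla_t\nu_t=L^*\nu_t$, $\nu_0=\delta_x$, in the sense of
distributions. Thus the weak form of \eqref{E:copula} determines the dynamic
$n$-copula.

\subsection{Smooth models}
We say that models \textit{converge} if their coefficients converge locally
uniformly and satisfy Condition 1 with a common constant. For every coupling,
linear growth gives
\begin{equation}\label{E:moments}
\E\sup_{t\le T}|X(t)|^4\le c,\qquad
\E|X(t')-X(t)|^4\le c\,|t'-t|^2\quad(t,t'\le T),
\end{equation}
where $c$ depends only on $n$, $K$, $T$ and a bound for $|x|$.

\head{Lemma 1.} Let $(\mu^m,\sigma^m,\rho^m)\to(\mu,\sigma,\rho)$ and
$(s_m,x_m)\to(s,x)$.
\begin{description}
\item[(a)] Solutions of the $m$-th models from $(s_m,x_m)$ form a tight
sequence. Every limit point is a solution of $(\mu,\sigma,\rho)$ from $(s,x)$.
\item[(b)] Solve the $i$-th margins of the $m$-th model and of the limit model
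from $(s_m,x_m)$, using the same Brownian motion. The difference tends to zero
in probability, uniformly on bounded time intervals.
\end{description}

\noindent\textbf{Proof.} Tightness follows from \eqref{E:moments}. The
martingale problem passes to the limit because the coefficients are continuous
and converge locally uniformly. In (b), the two processes together solve a
two-dimensional model with correlation $1$. By (a), any limit point consists of
two solutions of the same scalar equation with the same noise and starting
point. They coincide by Condition 2. \done

We will often use the following standard fact. Suppose $X^m\to X$ in law, and
uniformly bounded functions $\Phi^m$ converge locally uniformly to a continuous
$\Phi$. If each $\Phi^m(t,X^m(t))$ is a martingale in the filtration of $X^m$,
then $\Phi(t,X(t))$ is a martingale in the filtration of $X$. We then say that
$\Phi$ is a \textit{martingale along} $X$.

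Call a model \textit{smooth} if its coefficients and all their derivatives are
bounded and $a$ is uniformly positive definite. Such a model has a unique
solution. Every model is a limit of smooth models with growth constant $2K+1$.
To see this, truncate each variable separately, convolve with a product kernel,
add a small constant to $\sigma_i$, and mix $\rho$ with a small multiple of the
identity. These operations preserve Condition 3. Lemma 1(a) therefore proves
the existence statement in Theorem 1(a).

Fix a horizon $T$ and normal distribution functions $g_1,\dots,g_n$, with
arbitrary means and positive variances. For nonempty
$I\subset\{1,\dots,n\}$ put $g_I(x)=\prod_{i\in I}g_i(x_i)$. In a smooth model
let
\[
U_I(t,x)=\E_{t,x}\,g_I(X(T)),\qquad 0\le t\le T .
\]
This is the bounded solution of $(\nabla_t+L)U_I=0$ with terminal value $g_I$,
and it depends only on $t$ and $(x_i)_{i\in I}$. We write $U_i$ and $U_{ij}$
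for singletons and pairs, and we omit the subscript when $I=\{1,\dots,n\}$.

\head{Lemma 2.} In a smooth model there are positive probability densities
$q(t,\cdot)$, rapidly decreasing with all derivatives uniformly in $t\le T$,
such that
\begin{equation}\label{E:dual}
U_I(t,x)=\int_{\{z\,:\,z_i\le x_i\text{ for }i\in I\}}q(t,z)\,dz .
\end{equation}
Consequently, for distinct $i,j\in I$,
\begin{equation}\label{E:dom}
0\le\nabla_iU_I\le\nabla_iU_i,\qquad
0\le\nabla_{ij}U_I\le\nabla_{ij}U_{ij}.
\end{equation}

\noindent\textbf{Proof.} Let $q$ be the bounded solution of
\[
\nabla_tq+\sum_i\nabla_i\big(\tfrac12a_{ii}\nabla_iq+\mu_iq\big)
+\sum_{i<j}\nabla_{ij}(a_{ij}q)=0,\qquad q(T,z)=\prod_ig_i'(z_i).
\]
This equation is uniformly parabolic, and its coefficients have bounded
derivatives of all orders. Hence $q$ is positive and has bounded derivatives.
It decreases rapidly, because $(1+\sum z_i^2)^Nq$ solves an equation of the
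same kind for every $N$. Its integral is constant in $t$.

Integrate the equation over the set in \eqref{E:dual}. A term with an outer
derivative in a variable outside $I$ gives zero. In each remaining term, the
outer derivatives fix exactly those variables on which its coefficients depend.
The integral in \eqref{E:dual} is therefore annihilated by $\nabla_t+L$. It
equals $g_I$ at time $T$, so it is $U_I$. Differentiating \eqref{E:dual} and
enlarging the domain of integration gives \eqref{E:dom}. \done

\head{Lemma 3.} Take a smooth model and any coupling of its margins started at
a time $s\le T$. Then, for $i\ne j$,
\begin{equation}\label{E:quarter}
\E\int_s^T\sqrt{1-r_{ij}(t)^2}\,
\Big(\sqrt{1-\rho_{ij}^2}\;\sigma_i\sigma_j\nabla_{ij}U_{ij}\Big)(t,X(t))\,dt
\le\frac14 .
\end{equation}

\noindent\textbf{Proof.} Take $(i,j)=(1,2)$, call the space variables $(x,y)$,
and write $r=r_{12}$ and $\rho=\rho_{12}$. Put
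\[
w=\nabla_yU_2,\qquad p=\frac{\nabla_yU_{12}}{w}.
\]
By Lemma 2, $w(t,\cdot)$ is a positive probability density, $0\le p\le1$ and
$\nabla_xp\ge0$. We prove one energy estimate for $p$ and one for the coupling,
and then combine them.

\textit{First estimate.} Let $L_1=\frac12a_{11}\nabla_x^2+\mu_1\nabla_x$, which
commutes with $\nabla_y$, and let
\[
J=\tfrac12a_{22}\nabla_yw+\mu_2w,\qquad
\Lambda=w\big(\tfrac12a_{22}\nabla_yp+a_{12}\nabla_xp\big).
\]
Differentiating the equations for $U_2$ and $U_{12}$ in $y$ gives
\[
\nabla_tw+\nabla_yJ=0,\qquad
w(\nabla_t+L_1)p+J\nabla_yp+\nabla_y\Lambda=0 .
\]
It follows that
\begin{align*}
(\nabla_t+L_1)\big[wp(1-p)\big]
={}&-\nabla_y\big[Jp(1-p)+(1-2p)\Lambda\big]\\
&-w\big[a_{11}(\nabla_xp)^2+2a_{12}\nabla_xp\,\nabla_yp
+a_{22}(\nabla_yp)^2\big].
\end{align*}
The last bracket is at least $(1-\rho^2)\sigma_1^2(\nabla_xp)^2$. Also
\[
\Lambda=\tfrac12a_{22}(\nabla_y^2U_{12}-p\nabla_yw)+a_{12}\nabla_{xy}U_{12},
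\]
so Lemma 2 shows that $J$ and $\Lambda$ tend to zero as $|y|\to\infty$,
uniformly in $(t,x)$. Apply It\^o's formula to
$\int_{-N}^Nwp(1-p)\,dy$ along $X_1$, take expectations and let $N\to\infty$.
Since $0\le\int wp(1-p)\,dy\le\frac14$, we obtain
\begin{equation}\label{E:first}
\E\int_s^T\!\!\int_\Real
\big((1-\rho^2)\sigma_1^2(\nabla_xp)^2\,w\big)(t,X_1(t),y)\,dy\,dt\le\frac14 .
\end{equation}

\textit{Second estimate.} The process $M(t)=U_2(t,X_2(t))$ takes values in
$(0,1)$. It satisfies $dM=Z\,dB_2$, where $Z=(\sigma_2w)(t,X_2(t))$ is positive
and bounded.

Let $\hat\E$ denote conditional expectation given the path of $B_1$. Because
$B_1$ is a Brownian motion in the common filtration, $\hat\E$ sends adapted
processes to processes adapted to $B_1$. For bounded progressive $\xi$,
\[
\hat\E\int_s^t\xi\,dB_2=\int_s^t\hat\E[r\xi]\,dB_1 .
\]
Indeed, both sides are centred functions of $B_1$, and they have the same
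covariance with every square integrable stochastic integral in the filtration
of $B_1$.

Let $\chi$ be a smooth probability density supported in $[-\eta,\eta]$, with
distribution function $\bar\chi$. Put $G(t,z)=\hat\E\,\bar\chi(z-M(t))$ and
\begin{align*}
\alpha&=\hat\E\big[Z^2\chi(z-M)\big],&
\beta&=\hat\E\big[\chi(z-M)\big]=\nabla_zG,\\
\gamma&=\hat\E\big[rZ\chi(z-M)\big],&
\lambda&=\hat\E\big[\sqrt{1-r^2}\,Z\chi(z-M)\big].
\end{align*}
It\^o's formula gives $dG=\frac12\nabla_z\alpha\,dt-\gamma\,dB_1$. Apply it
again to $G(1-G)$, take expectations and integrate by parts in $z$. Since
$G(1-G)$ and $\alpha$ vanish outside $[-\eta,1+\eta]$,
\[
\E\int_s^T\!\!\int(\alpha\beta-\gamma^2)\,dz\,dt
=\Big[\E\int G(1-G)\,dz\Big]_{t=s}^{t=T}\le\frac{1+2\eta}4 .
\]
The vector $(r,\sqrt{1-r^2})$ has length one. The triangle and Cauchy--Schwarz
inequalities therefore give
$\gamma^2+\lambda^2\le(\hat\E[Z\chi(z-M)])^2\le\alpha\beta$. Hence
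\begin{equation}\label{E:second}
\E\int_s^T\!\!\int\lambda^2\,dz\,dt\le\frac{1+2\eta}4 .
\end{equation}

\textit{Combination.} For $z=U_2(t,y)\in(0,1)$ define
\[
h(t,z)=\big(\sqrt{1-\rho^2}\,\sigma_1\nabla_xp\big)(t,X_1(t),y),
\]
and put $h=0$ for other $z$. This function is nonnegative and is continuous on
$(0,1)$. It is determined by $B_1$, because $X_1$ is a strong solution. Since
$dz=w\,dy$, estimate \eqref{E:first} says that
$\E\iint h^2\,dz\,dt\le\frac14$. Together with \eqref{E:second}, this gives
\[
\E\int_s^T\sqrt{1-r^2}\,Z\int\chi(z-M)h(t,z)\,dz\,dt
=\E\iint\lambda h\,dz\,dt\le\frac{\sqrt{1+2\eta}}4 .
\]
Let $\eta\to0$ and use Fatou's lemma. The result is \eqref{E:quarter}, because
\[
Z\,h(t,M)=\big(\sqrt{1-\rho^2}\,\sigma_1\sigma_2\nabla_{xy}U_{12}\big)(t,X(t)).
\]
\done

\subsection{Passage to degenerate models}
We now fix an arbitrary model $(\mu,\sigma,\rho)$, and keep $T$ and the $g_i$
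fixed. Given a coupling $X$ of its margins and a smooth model
$(\tilde\mu,\tilde\sigma,\tilde\rho)$, let $\tilde X$ solve the smooth margins
with the same starting point and the same Brownian motions. Thus $\tilde X$ is
a coupling of the smooth margins with the same $r_{ij}$.

\head{Definition 3.} \textit{$\varepsilon$-approximation}. A smooth model with
growth constant $2K+1$ is an $\varepsilon$-approximation if it has two
properties. First, its coefficients are within $2\varepsilon$ of
$(\mu,\sigma,\rho)$ when $t,|x|\le1/\varepsilon$. Second, for every coupling
started at $s\le T$, $|x|\le1/\varepsilon$, with probability at least
$1-\varepsilon$ we have
\begin{equation}\label{E:approx}
|\tilde X(t)-X(t)|<\varepsilon,\qquad
\big|\tilde\rho_{ij}(t,\tilde X(t))-(1-\varepsilon)\rho_{ij}(t,X(t))\big|
<\varepsilon^2
\end{equation}
for all $t\in[s,T]$ and all $i\ne j$.\medskip

If smooth models with growth constant $2K+1$ converge to
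$(\mu,\sigma,\rho^\varepsilon)$, then all but finitely many of them are
$\varepsilon$-approximations. Indeed, the law of $(\tilde X_i,X_i)$ does not
depend on the coupling, and Lemma 1(b) is uniform over compact sets of starting
points. It remains to use \eqref{E:moments} and the uniform continuity of
$\rho$ on compact sets.

Take $\varepsilon_m\to0$ and a sequence of $\varepsilon_m$-approximations
$(\mu^m,\sigma^m,\rho^m)$, with functions $U^m_I$. By Lemma 1(a) and
Condition 2, $U_i^m$ converges along every convergent sequence of starting
points, to a value which depends only on the limit point. So it converges
locally uniformly to a continuous function. By \eqref{E:dom},
\[
|U_I^m(t,x)-U_I^m(t,x')|\le\sum_{i\in I}|U_i^m(t,x_i)-U_i^m(t,x_i')| ,
\]
which gives local equicontinuity in space. Equicontinuity in time follows from
\eqref{E:moments} and the fact that $U^m_I$ is a martingale along the solution
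of the $m$-th model.

A subsequence of $(U_I^m)_I$ therefore converges locally uniformly. We call any
limit $(V_I)_I$ obtained in this way a \textit{limit family}. Each $V_I$ is
continuous, takes values in $[0,1]$ and equals $g_I$ at time $T$. Applying
Lemma 1(a) to the solutions of the smooth models, we see that
\begin{equation}\label{E:attain}
\begin{gathered}
\text{from every point there is a solution of $(\mu,\sigma,\rho)$}\\
\text{along which all the $V_I$ are martingales.}
\end{gathered}
\end{equation}

Next we examine a limit family along an \textit{arbitrary} solution $X$ from
$(s,x)$, where $s\le T$. Write $V_I[\tau]=V_I(\tau,X(\tau))$ and fix $0<k<1$.

\head{Definition 4.} \textit{Sign pattern}. A sign pattern for the pair $ij$
consists of stopping times $s=\tau_0\le\dots\le\tau_N\le T$ and nonrandom signs
$S_0,\dots,S_{N-1}\in\{-1,1\}$ such that $S_l\,r_{ij}(t)\ge-k$ whenever
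$\tau_l<t<\tau_{l+1}$. Its \textit{defect} is
\[
D_{ij}=\sum_{l<N}S_l\,\E\big(V_{ij}[\tau_{l+1}]-V_{ij}[\tau_l]\big).
\]

\head{Lemma 4.} Every defect is nonnegative. Choose a sign pattern for each
pair, and let $\theta\ge s$ be a stopping time which does not exceed the final
time of any of them. Then
\begin{equation}\label{E:defect}
\big|\E V[\theta]-V(s,x)\big|\le\sum_{i<j}D_{ij}.
\end{equation}
If all signs are $+1$, then also $\E V[\theta]\ge V(s,x)$.

\medskip\noindent\textbf{Proof.} Work along the sequence defining the limit
family. Take $m$ so large that $\varepsilon=\varepsilon_m$ satisfies
$\varepsilon<k$ and $|x|\le1/\varepsilon$. Let $\tilde X$ be the corresponding
coupling of the smooth margins. Let $\zeta$ be the first time at which
\eqref{E:approx} fails, capped at $T$. For every stopping time
$\tau\in[s,T]$, bounded convergence gives
\begin{equation}\label{E:conv}
\E\,U_I^m\big(\tau\wedge\zeta,\tilde X(\tau\wedge\zeta)\big)
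\longrightarrow\E V_I[\tau].
\end{equation}
Put
\[
\Delta_{ij}=r_{ij}-\rho_{ij}^m(t,\tilde X),\qquad
\Gamma_{ij}^I=(\sigma_i^m\sigma_j^m\nabla_{ij}U_I^m)(t,\tilde X),\qquad
\Gamma_{ij}=\Gamma_{ij}^{\{i,j\}} .
\]
The margins of $\tilde X$ are exactly those of the $m$-th model. It\^o's
formula and \eqref{E:dom} therefore give
\begin{equation}\label{E:ito}
dU_I^m(t,\tilde X)=\sum_{i<j;\ i,j\in I}\Delta_{ij}\Gamma_{ij}^I\,dt
+d(\text{martingale}),\qquad 0\le\Gamma_{ij}^I\le\Gamma_{ij}.
\end{equation}

Before $\zeta$ we have $|\Delta_{ij}-\varepsilon r_{ij}|<\varepsilon^2$. When
$|r_{ij}|>k$, it follows that $\Delta_{ij}$ has the sign of $r_{ij}$, and on
$(\tau_l,\tau_{l+1})$ that sign is $S_l$. When $|r_{ij}|\le k$, we have
$|\Delta_{ij}|\le2\varepsilon$ and
$|\rho^m_{ij}(t,\tilde X)|\le(1-\varepsilon)k+\varepsilon^2\le k$. Lemma 3 then
gives
\begin{equation}\label{E:small}
\E\int_s^\zeta\mathbf 1_{\{|r_{ij}|\le k\}}|\Delta_{ij}|\,\Gamma_{ij}\,dt
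\le\frac{\varepsilon}{2(1-k^2)} .
\end{equation}
Combining the two cases,
\[
\E\int_s^{\tau_N\wedge\zeta}|\Delta_{ij}|\,\Gamma_{ij}\,dt
\le\sum_{l<N}S_l\,\E\int_{\tau_l\wedge\zeta}^{\tau_{l+1}\wedge\zeta}
\Delta_{ij}\Gamma_{ij}\,dt+\frac{\varepsilon}{1-k^2}.
\]
By \eqref{E:ito} and \eqref{E:conv} with $I=\{i,j\}$, the right side tends to
$D_{ij}$. Hence $D_{ij}\ge0$. The same bound, inserted in \eqref{E:ito} with
$I=\{1,\dots,n\}$ and stopped at $\theta\wedge\zeta$, gives \eqref{E:defect}.

If all signs are $+1$, then before $\theta\wedge\zeta$ the term
$\Delta_{ij}\Gamma^I_{ij}$ can be negative only when $|r_{ij}|\le k$. By
\eqref{E:small}, that contribution vanishes in the limit. \done

\subsection{Proofs of the theorems}
\textbf{Proof of Theorem 1.}

\textit{Step 1. The functions $V_{ij}$ do not depend on the limit family.}
Take two limit families $(V_I)$ and $(V'_I)$, and let
$\Xi=V_{ij}-V'_{ij}$. Take $k=\frac12$ and a starting point $(s,x)$ with $s<T$.

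If $\rho_{ij}(s,x_i,x_j)\ge0$, use \eqref{E:attain} to choose a solution along
which $V'_{ij}$ is a martingale. Let $\tau$ be the first time that
$r_{ij}\le-\frac12$, capped at $T$. Lemma 4, with the single sign $+1$, gives
$\E V_{ij}[\tau]\ge V_{ij}(s,x)$.

If $\rho_{ij}(s,x_i,x_j)<0$, choose instead a solution along which $V_{ij}$ is
a martingale. Let $\tau$ be the first time that $r_{ij}\ge\frac12$, capped at
$T$. The single sign $-1$ gives $\E V'_{ij}[\tau]\le V'_{ij}(s,x)$.

In both cases we have found a solution and a stopping time with
\begin{equation}\label{E:sub}
\tau>s,\qquad \E\,\Xi[\tau]\ge\Xi(s,x).
\end{equation}
Let $\psi=e^{c(T-t)}(1+x_i^2+x_j^2)$, with $c$ so large that
$(\nabla_t+L)\psi\le-1$. Suppose that $\Xi-\eta\psi$ is positive somewhere,
with $\eta>0$. Since $\Xi$ is bounded and vanishes at time $T$, this function
of $(t,x_i,x_j)$ attains its maximum at a time $s<T$. Starting at the maximum
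point, \eqref{E:sub} and It\^o's formula give
\[
\E(\Xi-\eta\psi)[\tau]\ge(\Xi-\eta\psi)(s,x)+\eta\,\E(\tau-s),
\]
which is impossible. So $\Xi\le0$, and by symmetry $\Xi=0$.

\textit{Step 2. From pairs to the whole vector.}
Call a solution \textit{regular} if each $V_{ij}[t]$ is a martingale in the
filtration generated by $(X_i,X_j)$. This property depends only on the
bivariate path laws. By Step 1 it does not depend on the limit family, and by
\eqref{E:attain} a regular solution exists from every point.

Let $X$ be regular and take $k=\frac12$. For each pair choose $S_0$ with
$S_0r_{ij}(s)\ge0$, and put $S_l=(-1)^lS_0$. Let $\tau_{l+1}$ be the first time
after $\tau_l$ that $S_lr_{ij}\le-\frac12$, capped at $T$. These are stopping
times of the pair, so the defect is zero for every $N$. Since $r_{ij}$ is
continuous, almost surely $\tau_N=T$ for all large $N$.

Let $\theta\in[s,T]$ be any stopping time of the full filtration. Apply
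\eqref{E:defect} to the minimum of $\theta$ and the times $\tau_N$ of all the
pairs, and let $N\to\infty$. We get $\E V[\theta]=V(s,x)$. Thus $V$ is a
martingale along every regular solution. In particular
$V(s,x)=\E g(X(T))$, so $V$ too is independent of the limit family. We denote
it by $V^{T,g}$.

\textit{Step 3. Proof of (a).}
Call a solution \textit{canonical} if $V^{T,g}$ is a martingale along it for
all $T$ and $g$. For such a solution,
\begin{equation}\label{E:markov}
\E\big[g(X(T))\mid X(t'),\ t'\le t\big]=V^{T,g}(t,X(t)),\qquad s\le t\le T .
\end{equation}
Countably many of the functions $g$ suffice to determine a probability measure
on $\Real^n$. So \eqref{E:markov} makes $X$ a Markov process with prescribed
transition probabilities. There is therefore at most one canonical law from
each point.

Suppose that $|\rho_{ij}|<1$ everywhere, and let $X$ be any solution. Let
$\theta_k$ be the first time that $|r_{ij}|\ge k$ for some $i\ne j$, capped at
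$T$. On $[s,\theta_k]$ either sign gives a sign pattern. The two defects are
nonnegative and opposite, so both vanish. By \eqref{E:defect}, $V[t]$ stopped
at $\theta_k$ is a martingale. Almost surely $\theta_k=T$ for $k$ close enough
to $1$. Hence $X$ is canonical, which proves (a).

\textit{Step 4. Proof of (b).}
Let $W_I^\varepsilon(s,x)$ be the expectation of $g_I(X(T))$ under
$P^\varepsilon_{s,x}$. Take smooth models converging to
$(\mu,\sigma,\rho^\varepsilon)$. By Lemma 1(a) and part (a), their functions
$U_I$ converge locally uniformly to $W_I^\varepsilon$. This function is
continuous and is a martingale under $P^\varepsilon$.

Given $\varepsilon_m\to0$, we can therefore choose
$\varepsilon_m$-approximations such that
$|U_I^m-W_I^{\varepsilon_m}|\le\varepsilon_m$ for $t\le T$ and
$|x|\le1/\varepsilon_m$. By Steps 1 and 2, every convergent subsequence has the
same limit when $I$ is a pair or the full set. Thus
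\[
W_{ij}^\varepsilon\to V_{ij},\qquad W^\varepsilon\to V
\qquad\text{locally uniformly as }\varepsilon\to0 .
\]
This holds for every $T$ and $g$. By Lemma 1(a), the laws
$P^\varepsilon_{s,x}$ are tight and each limit point is a solution. We have
just shown that each limit point is canonical, and is regular for all $T$ and
$g$. By Step 3 there is only one limit point, which is $P^*_{s,x}$.

The Markov property is \eqref{E:markov}. If $(s_m,x_m)\to(s,x)$, then
Lemma 1(a) and the continuity of $V^{T,g}$ show that every limit point of
$P^*_{s_m,x_m}$ is canonical. This proves weak continuity. Under
$P^\varepsilon$, each subvector has the unique law of its own perturbed
submodel. Letting $\varepsilon\to0$ gives the last assertion of (b).

\textit{Step 5. Proof of (c) and (d).}
A solution with the bivariate laws of $P^*_{s,x}$ is regular for all $T$ and
$g$. By Step 2 it is canonical, so it has law $P^*_{s,x}$. This proves (c). If
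uniqueness holds for every pair, then every solution has these bivariate laws,
and so uniqueness holds in dimension $n$.

For the converse, it suffices to extend any solution $(X_1,X_2)$ of a pair to a
solution of the whole model. Let $Q(t)$ be its $2\times2$ correlation matrix.
On an enlarged space, write $d(B_1,B_2)^\top=Q^{1/2}d\omega$, where
$(\omega,\omega')$ is a standard Brownian motion in
$\Real^2\times\Real^{n-2}$.

Fix a time grid and construct the other components one interval at a time.
Evaluate $\rho$ at the current values of $t,X_1,X_2$ and at the values of
$X_3,\dots,X_n$ at the preceding grid time. This gives a positive semidefinite
matrix $\big(\begin{smallmatrix}Q&R^\top\\R&Q'\end{smallmatrix}\big)$. With
${}^+$ denoting the pseudo-inverse, put
\[
d(B_3,\dots,B_n)^\top
=R\,(Q^{1/2})^+\,d\omega+(Q'-RQ^+R^\top)^{1/2}\,d\omega' ,
\]
and solve \eqref{E:margin} for $i\ge3$. The result is a coupling whose
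correlation matrix is the block matrix above. As the mesh tends to zero, these
couplings are tight by \eqref{E:moments}. Since $\rho$ is continuous, any limit
point solves the martingale problem for $L$. Its first two components have the
given law. \done

\noindent\textbf{Proof of Theorem 2.} By Step 4, $V(s,x)$ and $V_{ij}(s,x)$ are
the expectations of $g(X(T))$ and $g_{\{i,j\}}(X(T))$ under $P^*_{s,x}$.

For (a), let $\theta_k$ be the first time that some $r_{ij}\le-k$, capped at
$T$. Apply Lemma 4 with the single sign $+1$ on $[s,\theta_k]$ for every pair,
and let $k\to1$. This gives
\[
0\le\E g(X(T))-V(s,x)\le
\sum_{i<j}\big(\E g_{\{i,j\}}(X(T))-V_{ij}(s,x)\big).
\]

For (b), note that \eqref{E:conv} and \eqref{E:ito} hold for every coupling.
Before $\zeta$ we now have $|\Delta_{ij}|\le\delta_{ij}+2\varepsilon$, while
$|r_{ij}|$ and $|\rho_{ij}^m(t,\tilde X)|$ are at most $k$. Lemma 3 bounds
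$\E\int_s^\zeta\Gamma_{ij}\,dt$ by $1/(4(1-k^2))$. Hence
\[
|\E g(X(T))-V(s,x)|\le\frac1{4(1-k^2)}\sum_{i<j}\delta_{ij}.
\]

Finally, apply these inequalities to $-X$, whose model satisfies the same
assumptions, and let each $g_i$ tend pointwise to the indicator of
$[-y_i,\infty)$. \done

\subsection{Proofs of the corollaries}
\textbf{Proof of Corollary 1.} By Theorem 1(d) we may take $n=2$. Suppose first
that $\rho=\rho_{12}$ is Lipschitz in $x_2$ everywhere. Write
$dB_2=\rho\,dB_1+\sqrt{1-\rho^2}\,d\omega$, with $\omega$ a Brownian motion
independent of $B_1$. Two solutions with the same starting point and the same
$(B_1,\omega)$ have the same $X_1$.

Since $\sqrt{1-\rho^2}$ is H\"older with exponent $\frac12$ in $x_2$, their
second components satisfy
$d\langle X_2-X_2'\rangle\le c\,|X_2-X_2'|\,dt$ until they leave a bounded set.
The local time of $X_2-X_2'$ at zero therefore vanishes, and Tanaka's formula
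and Gronwall's lemma give $X_2=X_2'$. This is the Yamada--Watanabe argument,
see~\cite[Section IX.3]{RY}. Pathwise uniqueness implies uniqueness in law.

In general, choose a small box around a given point $(t,x)$ and extend $\rho$
from the box by truncating each variable. The new model has existence and
uniqueness, either by the argument above or by Theorem 1(a). A martingale
problem which has solutions, and which agrees near each point with a well-posed
one, is itself well posed~\cite[Section 4.6]{EK}. \done

\noindent\textbf{Proof of Corollary 2.} Again take $n=2$. In terms of
$Y=X_1-X_2$ and $Y'=X_1+X_2$, the model is
\[
dY=\sqrt{2(1-\kappa(Y))}\,d\omega,\qquad
dY'=\sqrt{2(1+\kappa(Y))}\,d\omega',
\]
with $(\omega,\omega')$ a planar Brownian motion. Every solution of the first
equation extends to a solution of both. Conditionally on $\omega'$, the process
$Y$ still solves the first equation. So if that equation is unique in law, then
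$Y$ is independent of $\omega'$ and the law of $(Y,Y')$ is determined.

By the Engelbert--Schmidt theorem~\cite[Theorem 5.5.7]{KS}, the equation
$dY=b(Y)\,d\omega$ has existence and uniqueness in law for all initial
conditions exactly when the zeros of $b$ are the points near which $b^{-2}$ is
not integrable. For continuous $\kappa$ this is the stated condition. \done

\noindent\textbf{Proof of Corollary 3.} The laws of $X(t)$ under $P^*_{0,x}$
solve the equation. Under Condition 1, the superposition
principle~\cite[Theorem 1.1]{BRS} says that every weakly continuous probability
solution of the forward equation consists of the time marginals of a solution
of the martingale problem. Theorem 1(d) completes the proof. \done

\subsection{Examples}
The margins in all three examples are standard Brownian motions.

\head{Example 1.} \textit{The Lipschitz exponent is sharp}. Let
$\rho_{ij}=\kappa(x_i-x_j)$, where $\kappa(z)=\exp(-|z|^\alpha)$ and
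$0<\alpha\le2$. Condition 3 holds because $\kappa$ is a characteristic
function. By Corollary 2, uniqueness holds from every point exactly when
$\alpha\ge1$.

Let $\alpha<1$ and $n=2$. Under $P^\varepsilon$, the difference $X_1-X_2$ is a
Brownian motion $\omega$ time changed by the inverse of
\[
t\mapsto\int_0^t\frac{dv}{2\big(1-(1-\varepsilon)\kappa(\omega(v))\big)} .
\]
These clocks increase to a finite limit as $\varepsilon\to0$, because
$1/(1-\kappa)$ is locally integrable. So under $P^*$ the two components spend
zero time together. Gluing them when they first meet gives a second Feller
solution.

\head{Example 2.} \textit{Other bivariate laws need not determine the process}.
In Example 1 take $\alpha<1$ and $n=3$, and start at the origin. For a first
solution, choose one of the three pairs uniformly at random and glue it. Let
the glued pair and the remaining component follow the two-dimensional law
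$P^*$. For a second solution, glue all three components with probability
$\frac13$, and otherwise follow the three-dimensional law $P^*$.

In both solutions each pair is glued with probability $\frac13$ and follows
$P^*$ otherwise. The probability that all three paths coincide is $0$ in the
first solution and $\frac13$ in the second.

\head{Example 3.} \textit{The pairwise form is needed}. For $n=3$, let every
off-diagonal correlation equal
\[
-\tfrac12+\tfrac16\min\big(|x_1+x_2+x_3|^{1/2},1\big).
\]
The matrix is continuous and positive semidefinite, and
$|\rho_{ij}|\le\frac12$. The sum $Y=X_1+X_2+X_3$ solves
$dY=\min(|Y|^{1/4},1)\,d\omega$. From zero this equation has both the zero
solution and a nonzero one. Each extends to a solution in $\Real^3$, by driving
the component orthogonal to $(1,1,1)$ with an independent planar Brownian
motion. So Theorem 1(a) fails if the correlations may depend on a third
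component.

\section{Conclusion}
For continuous pairwise correlations and margins satisfying Conditions 1 and 2,
the data of the Galichon--Crane model always single out one dynamic $n$-copula,
namely that of $P^*$. The model has other solutions exactly when one of its
pairs does, and this can happen only if some correlation reaches $\pm1$. For
Brownian margins and correlations depending on differences, Corollary 2 decides
the matter completely. We have not given an explicit necessary and sufficient
condition for uniqueness of a general pair. We also do not know whether
pathwise uniqueness of the margins can be weakened to uniqueness in law.

\end{document}
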